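# Counting Abstract Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep hierarchies of options are expected to describe complex behavior more compactly than shallow ones. The hierarchical option-critic of Riemer, Liu, and Tesauro [1] trains a hierarchy of any depth, and its experiments favor three levels over a two-level agent with more options. In this work we determine what each level is worth on a simple memory task. With $q$ actions and horizon $q^2$, the task is solved by a controller with $q^2$ memory states. We prove that, for each fixed $N$, the smallest $N$-level hierarchy that solves it has

$$\exp\Big((1+o(1))\,\big((N-1)!\;q\ln q\big)^{1/(N-1)}\ln q\Big)$$

lowest-level options. Each added level therefore gives a superpolynomial saving. The savings run out at about $\log_2 q$ levels. The minimum over all depths is $q^{(1/2+o(1))\log_2 q}$, so no depth achieves polynomial size. For a fixed horizon we find the exact exponent of $q$ at every depth. Our lower bounds allow arbitrary stochastic policies and termination functions. They also hold for an exploration problem in which the agent has an arbitrary recurrent encoder of its observations.

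## 1 Introduction

Options [2] let a reinforcement learning agent commit to a course of action for many steps, and option-critic [3] learns them from reward alone. Riemer et al. [1] extended option-critic to $N$ levels. Their options are selected from the top down and terminate from the bottom up. Their critic keeps a value for every combination of active options, so the number $K$ of combinations is a basic cost of the architecture. They report that three levels outperform two even when the two-level agent has more options, and that a fourth level brings diminishing returns. This raises two questions. How many options does it take to make up for a missing level? How far can added levels reduce $K$?

In a fully observed MDP these questions are trivial, because a flat policy is optimal. Several benchmarks in [1], however, hide the goal or make the reward depend on the past, and there the active options serve as memory. Bottom-up termination makes this memory a stack: the agent cannot replace an option without discarding everything below it. We measure the cost of this restriction on a task that calls for a queue. The agent walks along a corridor and must act according to the cell beneath it, but it sees only the cells ahead.

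We first review earlier work and define the task. We then bound the return of every hierarchy in terms of its size and depth, and give constructions that match the bound for short and long horizons. Finally, we extend the lower bounds to agents with recurrent encoders and work through some examples. To our knowledge, these are the first tight tradeoffs between the depth of an option hierarchy and its number of options.

## 2 Related Work

The closest work in reinforcement learning asks what two-level agents can represent. Steckelmacher et al. [5] show that memoryless options cannot alternate between two actions under a constant observation. They recover all finite state controllers by letting initiation sets depend on the previous option. Yuan and Muñoz-Avila [6] prove a related limitation for deterministic h-DQN agents and remove it with a recurrent meta controller. Both obstacles disappear once the agent has a clock, and neither paper gives lower bounds that trade size against depth. Our agents have a clock, and every $N\ge2$ can solve our task. Hierarchies of reward machines can be exponentially smaller than flat ones because they reuse submachines [7]. Our savings do not come from such reuse, since we count the leaves of the full option tree described in [4].

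Our results also have relatives in monotone arithmetic complexity. Superpolynomial formula lower bounds for iterated matrix products go back to Shamir and Snir [8]. Komarath, Pandey, and Rahul [9] characterize the monotone formula size of homomorphism polynomials by treedepth, and [10, 11] treat bounded-depth formulas and circuits. The exponents in our Theorem 2 are of the kind these works suggest, and the construction there is standard divide and conquer. Their lower bounds do not apply directly, because one option can be reused across exponentially many patterns of termination times. This difference matters. At horizon $q^2$, divide and conquer uses about $q^{2\log_2q}$ options, while the optimum is $q^{(1/2+o(1))\log_2 q}$.

Our constructions borrow the ideas of checkpointing [12], regenerating a process at an atom [13], and choosing landmarks by their content [14]. Our lower bounds use centroid decomposition [15] and Doob's $h$-transform.

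## 3 Problem Setting and Notation

We write $[q]=\{1,\dots,q\}$ and $\ln^+y=\max\{\ln y,0\}$.

**An $N$-level hierarchy** [1] is a finite rooted tree whose leaves have depth $N-1\ge1$. A vertex at depth $\ell$ represents a tuple of options $o^{1:\ell}$. Each internal vertex $v$ has a policy $\pi_v(\cdot\mid s)$ over its children, and each leaf has a policy over primitive actions. Each vertex other than the root has a termination probability $\beta_v(s)$. The root never terminates. All of these may be arbitrary functions of the observation $s$.

At time $0$ the agent descends from the root to a leaf and acts. At each later time it starts from its current leaf and ascends until some vertex does not terminate. We call this the *return vertex*. From there it descends to a leaf and acts.

The *size* $K$ is the number of leaves. The *stack* is the path from the root to the current leaf. We count every vertex among its own ancestors. Inserting a single non-terminating option below the root adds a level without changing size or behavior.

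**The blind-spot corridor** has hidden symbols $x_1,\dots,x_T$, independent and uniform in $[q]$. At time $t\in\{0,\dots,T\}$ the agent observes

$$s_t=(t,x_{t+1},\dots,x_T)$$

and plays an action in $[q]$. The action at time $0$ is ignored. The agent earns reward $1$ at the end if it plays $x_t$ at every time $t\ge1$, and otherwise earns $0$. Let $J(H)$ be the success probability of a hierarchy $H$. Discounting only multiplies $J$ by a constant. We study

$$K_N=\min\{\text{size of }H:\ H\text{ has }N\text{ levels and }J(H)\ge1/2\}.$$

A finite state controller solves this task with $q^2$ states by holding $(x_t,x_{t+1})$.

## 4 Counting Options at Arbitrary Levels of Abstraction

**Notation:** We index levels by *height*, so leaves have height $1$ and top-level options have height $d=N-1$. A *schedule* is a vector of nonnegative integers $j_1,\dots,j_d$. Its *spans* are $\Lambda_0=1$ and $\Lambda_i=(j_i+1)\Lambda_{i-1}$. Minimizing over schedules, we define

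$$m_d(L)=\min_{\Lambda_d\ge L}\sum_{i=1}^d j_i,\qquad\quad \Phi_d(L,Q)=\min_{\Lambda_d\ge L}\sum_{i=1}^d j_i\ln^+\frac{Q}{\Lambda_{i-1}}.$$

Both are nonincreasing in $d$ and nondecreasing in their other arguments.

Informally, when control returns to an option at time $t$, everything below it is lost, so that option or an ancestor must supply $x_t$. We call $t$ a *checkpoint* of the option. An option with $j_i$ checkpoints can run $j_i+1$ children in succession, and so can last $\Lambda_i$ steps.

### 4.1 Bounding the Return of a Hierarchy

**Theorem 1** (Hierarchical Return Bound). *Let $H$ have $N$ levels and size $K$. Put $h=\min\{N-1,\,1+\lfloor\log_2K\rfloor\}$ and $m=m_{N-1}(T+1)$. Then*

$$J(H)\le \frac Tq+K\binom Tm\Big(\frac hq\Big)^m. \tag{1}$$

*Moreover, for every integer $2\le L\le T+1$,*

$$J(H)\le\rho(L)+2(T+1)K\exp\Big(-\Phi_{N-1}\big(L,\tfrac{q}{4h^2}\big)\Big), \tag{2}$$

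*where $\rho(L)$ is the probability that $T$ independent coins, each with heads probability $1/q$, show no run of $L-1$ tails.* A proof is in Appendix A.2.

The depth-independent part of $h$ is the key to bounding all depths at once. A very deep hierarchy might hope to encode $x_t$ in the level to which control returns. We show that executions producing different actions follow vertex-disjoint paths in the tree. This property does not refer to the root, so we can analyze the hierarchy using a rebalanced tree of height at most $\log_2K$.

### 4.2 Finding the Exponent at a Fixed Horizon

**Theorem 2** (Fixed Horizon Tradeoff). *Let $q\ge4T$, $N\ge2$, $m=m_{N-1}(T+1)$, and $\bar h=\min\{N-1,\,1+m\log_2q\}$. Then*

$$\frac{(q/\bar h)^m}{4\binom Tm}\le K_N\le q^m,$$

*and the upper bound is attained with $J=1$.* A proof is in Appendix A.3.

For fixed $T$ and $N$ this gives $K_N=\Theta(q^m)$. The exponent is $T$ with two levels and about $2\sqrt T$ with three. It reaches $\lceil\log_2(T+1)\rceil$ once $N-1\ge\log_2(T+1)$. Further levels, even if their number grows with $q$, save at most a polylogarithmic factor.

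### 4.3 Adapting Termination to Long Horizons

Over long horizons it pays to let termination times depend on the symbols. The root can use every occurrence of the symbol $1$ as a free checkpoint. For $T=q^2$, this leaves gaps of length up to about $q\ln q$. An option whose children last $\Lambda$ steps also has some freedom in placing each checkpoint. It can choose a time whose symbol is among roughly the smallest $q/\Lambda$, and then store only about $\ln(q/\Lambda)$ nats. Our main theorem shows that these two devices are essentially optimal.

**Theorem 3** (Long Horizon Tradeoff). *Let $T=q^2$, fix $\varepsilon\in(0,1)$, and put $L_\pm=(1\pm\varepsilon)\,q\ln q$. For all sufficiently large $q$, and simultaneously for all $N\ge2$,*

$$\Phi_{N-1}\big(L_-,\,q/\ln^5q\big)-3\ln q\ \le\ \ln K_N\ \le\ \Phi_{N-1}\big(L_+,\,q\ln^7q\big).$$

*The upper bound is attained by a deterministic hierarchy with $J=1-o(1)$.* A proof is in Appendix A.4.

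**Corollary 4** (The Value of Depth). *Let $T=q^2$ and $q\to\infty$.*

1. *For each fixed $N\ge2$,* $\ \ln K_N=(1+o(1))\big((N-1)!\;q\ln q\big)^{1/(N-1)}\ln q$.
2. *Uniformly over all $N$, $K_N\ge q^{(1/2-o(1))\log_2q}$. If $N-1\ge\log_2(q\ln^2q)$, then $K_N=q^{(1/2+o(1))\log_2q}$.*
3. *If $N=o(\log q)$, then $K_N=q^{\omega(\log q)}$.*

A proof is in Appendix A.5. Thus no polynomial increase in the number of options makes up for one missing level at constant depth. Logarithmic depth is necessary and sufficient to approach the optimum, and the optimum is still superpolynomial in the size of the finite state controller.

### 4.4 Allowing a Recurrent Encoder

The deep agents in [1] pass their observations through an LSTM, which would solve the corridor. What options add to such an encoder is randomness that persists over time. We now show that the same bounds govern this use of options.

In the *dark maze* the observation is constant. Any deterministic encoder of the observation history is then a function of time, so we let all policies and termination functions depend arbitrarily on $t$. Actions are pairs in $[q]^2$. The *route* $x\in[q]^T$ is the action sequence $(x_t,x_{t+1})$ for $t=0,\dots,T$, where $x_0=x_{T+1}=1$. If $H$ follows route $x$ with probability $p(x)$, its *coverage* is

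$$\kappa(H)=\Big(\sum_x\sqrt{q^{-T}p(x)}\Big)^2 .$$

Coverage is $1$ for a uniformly random route, and at least $(1-\delta)^2$ for any behavior within total variation distance $\delta$ of that. It also limits exploration. Suppose one uniformly chosen route is rewarded. Then $n$ independent episodes find it with probability at most $\mathbb E_x\min\{1,np(x)\}\le\mathbb E_x\sqrt{np(x)}=\sqrt{n\kappa/q^T}$.

**Theorem 5** (Recurrent Encoder Reduction). *For every hierarchy $H$ in the dark maze, there is a corridor hierarchy $H'$ on the same tree with $J(H')\ge\kappa(H)$. Hence every lower bound on $K_N$ above also holds for $N$-level hierarchies with $\kappa\ge1/2$. Conversely, some $N$-level hierarchy of size $q^{m_{N-1}(T+1)}$ has $\kappa=1$.* A proof is in Appendix A.6.

The exponents of Theorem 2 are therefore exact in the dark maze as well. We do not claim the upper bound of Theorem 3 in this setting.

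## 5 Examples

**Exponents by depth:** The table gives $m_{N-1}(T+1)$, the exponent of $q$ in $K_N$.

| $T$ | $N=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| 8 | 8 | 4 | 4 | 4 | 4 | 4 | 4 | 4 |
| 63 | 63 | 14 | 9 | 8 | 7 | 6 | 6 | 6 |
| 255 | 255 | 30 | 17 | 12 | 11 | 10 | 9 | 8 |

At $T=8$, a third level halves the exponent and a fourth leaves it unchanged.

**A finite instance:** Take $T=8$ and $q=18$. A controller with $324$ states always succeeds. So does a three-level hierarchy with $18^4=104{,}976$ leaves. By (1), a two-level hierarchy needs more than $5\times10^9$ options to succeed with probability $0.9$.

## 6 Conclusion

We have determined how far depth can reduce the size of an option hierarchy on a basic memory task. Each level at constant depth gives a superpolynomial saving, the savings end at logarithmic depth, and a quasi-polynomial cost of bottom-up termination remains.

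These results concern representation, so they hold for any training method, but they do not show that gradient methods find our constructions. They count option tuples, which a factored network might describe with fewer parameters. They also depend on the information available to the policies. Supplying the previous observation removes the cost in the corridor, and supplying the previous action removes it in the dark maze.

## A Derivation of the Tradeoff Theorems

### A.1 Disjoint Executions and Rebalancing

Fix a deterministic hierarchy and an observation $s$. The *walk* from a leaf is the set of vertices visited in one step of ascent and descent starting at that leaf.

**Lemma 6.** *There is a map $\chi_s$ from vertices to $[q]$ such that every walk through $v$ plays the action $\chi_s(v)$.*

*Proof.* It suffices to show that two walks sharing a vertex $v$ end at the same leaf. Their return vertices $r$ and $r'$ are both ancestors of $v$. If $r=r'$, the descents coincide. Otherwise, say $r'$ is a proper ancestor of $r$. The second walk contains the path from $r'$ to $v$, so it visits $r$. It cannot do so while ascending, because $r$ does not terminate under $s$. It therefore descends through $r$, and from there it agrees with the first walk. On vertices visited by no walk, set $\chi_s=1$. ∎

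**Lemma 7.** *There is a rooted tree $R$ of height at most $\min\{N-1,\lfloor\log_2K\rfloor\}$ with the following properties. Its vertices are vertices of $H$ and include all leaves of $H$. For any leaves $o,o'$ of $H$, their lowest common ancestor in $R$ lies on the path between them in $H$.*

*Proof.* The tree of $H$ itself achieves height $N-1$. For the other bound, give each leaf weight $1$ and every other vertex weight $0$. Every weighted tree has a vertex whose deletion leaves components of at most half the total weight [15]. Make such a vertex the root of $R$, and recurse on the components of positive weight.

Every leaf is eventually chosen. A component treated at depth $i$ has weight between $1$ and $K/2^i$, so $i\le\log_2K$. The lowest common ancestor of $o$ and $o'$ was chosen from a component containing both. It either equals one of them or separates them, so it lies on their path. ∎

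### A.2 Proof of the Hierarchical Return Bound

**Removing randomness.** Sample in advance a termination decision and a selection for every pair of a vertex and an observation. Observations include the time, so no sample is used twice in an episode. Hence $J(H)$ is an average over deterministic hierarchies on the same tree, and we may assume that $H$ is deterministic. Take $R$ from Lemma 7. Its height is at most $h$.

**Matches.** Say that a vertex $v$ *matches* $t\in[T]$ if $\chi_{s_t}(v)=x_t$. Say that a leaf $o$ *covers* $S\subseteq[T]$ if each $t\in S$ is matched by some non-root ancestor of $o$ in $R$.

Reveal the symbols in the order $x_T,x_{T-1},\dots,x_1$. The map $\chi_{s_t}$ is determined before $x_t$ is revealed. This has two consequences. First, the root of $R$ matches each time independently with probability $1/q$. Second, since a leaf has at most $h$ non-root ancestors in $R$, for fixed $o$ and $S$ we have

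$$\Pr[o\text{ covers }S]\le(h/q)^{|S|}. \tag{3}$$

**Nested blocks.** Suppose the episode succeeds. Let $o_t$ be the leaf that acts at time $t$, and let $z_t$ be the lowest common ancestor of $o_{t-1}$ and $o_t$ in $R$. The walk at time $t$ is connected and contains both leaves, so it contains $z_t$. By Lemma 6, $z_t$ matches $t$.

Call $t$ a *cut* of an interval $B\subseteq\{0,\dots,T\}$ if both $t-1$ and $t$ lie in $B$. The *depth* of the cut is the depth of $z_t$ in $R$. Except with probability $\rho(L)$, there is an interval $B_h$ of $L$ times such that the root of $R$ matches none of its cuts. All its cuts then have depth at least $1$.

For $i=h,\dots,1$, suppose all cuts of $B_i$ have depth at least $h-i+1$. Let $S_i$ be the set of those with depth exactly $h-i+1$, and put $j_i=|S_i|$. These cuts split $B_i$ into $j_i+1$ pieces. Let $B_{i-1}$ be a longest piece. No cut has depth above $h$, so $B_0$ is a single time $u$.

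If $B_i$ has any cut, all leaves $o_t$ with $t\in B_i$ share one ancestor at depth $h-i+1$ in $R$. That ancestor equals $z_t$ for every $t\in S_i$. Since $u$ lies in every $B_i$, the leaf $o_u$ covers the disjoint union $S_1\cup\dots\cup S_h$.

Also, $|B_i|\le(j_i+1)|B_{i-1}|$, so $|B_i|\le\Lambda_i$. It follows that $\Lambda_h\ge L$, and that every piece of $B_i$ has length at most $\Lambda_{i-1}$.

**Proof of (1).** Take $L=T+1$, for which $\rho(L)\le T/q$. The leaf $o_u$ covers at least $m_h(T+1)\ge m$ times. Apply (3) and a union bound over the $K$ leaves and all $m$-element subsets of $[T]$.

**Proof of (2).** Put $Q=q/(4h^2)$. The indices with $\Lambda_{i-1}<Q$ form an initial segment $1,\dots,k$. Let $j'$ be the schedule $j$ with all later entries replaced by zero. The later entries contribute nothing to the objective defining $\Phi$, so

$$\prod_{i\le k}(\Lambda_{i-1}/Q)^{j_i}\le e^{-\Phi_h(L,Q)}. \tag{4}$$

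Given $u$ and $j'$, we can specify $S_1\cup\dots\cup S_k$ by working outward from $B_0$. For each $i\le k$, give the position of $B_{i-1}$ among the pieces of $B_i$, in at most $j_i+1\le2^{j_i}$ ways. Then give the lengths of the other pieces, in at most $\Lambda_{i-1}^{j_i}$ ways.

Now take a union bound over the leaf, the time $u$, the truncated schedule $j'$, and these choices. Using (3), (4), and $2h/q=1/(2hQ)$, we obtain

$$
\begin{aligned}
J(H)-\rho(L)&\le K(T+1)\sum_{j'}\prod_{i\le k}\Big(\frac{2h\Lambda_{i-1}}q\Big)^{j_i}\\
&\le K(T+1)\,e^{-\Phi_h(L,Q)}\sum_{j'\in\mathbb Z_{\ge0}^h}(2h)^{-\sum_i j'_i}.
\end{aligned}
$$

The last sum is $(1-\frac1{2h})^{-h}\le2$. Since $\Phi_h\ge\Phi_{N-1}$, this proves (2). ∎

### A.3 Proof of the Fixed Horizon Tradeoff

Take a schedule with $\Lambda_d\ge T+1$ and $\sum_ij_i=m$, and set $x_t=1$ for $t>T$. An option of height $i$ terminates exactly when $\Lambda_i$ divides $t$. When selected at time $a$, it is given the label

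$$(x_{a+\Lambda_{i-1}},\,x_{a+2\Lambda_{i-1}},\,\dots,\,x_{a+j_i\Lambda_{i-1}})\in[q]^{j_i},$$

which its parent can read from $s_a$.

For each $t\in[T]$ there is a unique $i$ with $\Lambda_{i-1}\mid t$ and $\Lambda_i\nmid t$. The active option of height $i$ holds $x_t$, and the leaf plays it. The hierarchy always succeeds and has $\prod_iq^{j_i}=q^m$ leaves.

For the lower bound, apply (1) to a hierarchy of size $K_N\le q^m$ with $J\ge1/2$. Then $h\le\bar h$ and $T/q\le1/4$, and the claim follows. ∎

### A.4 Proof of the Long Horizon Tradeoff

**Lower bound.** Take a hierarchy of size $K_N$ with $J\ge1/2$. If $N-1<\lceil\log_2(T+1)\rceil$, then $h=O(\ln q)$. Otherwise Theorem 2 gives $K_N\le q^{\lceil\log_2(T+1)\rceil}$, so $h=O(\ln^2q)$. In both cases $q/(4h^2)\ge q/\ln^5q$ for large $q$.

Let $L=\lceil L_-\rceil$. The $T$ coins contain $\lfloor T/L\rfloor=q^{1-o(1)}$ disjoint groups of $L$ consecutive coins. Each group is all tails with probability $q^{-1+\varepsilon+o(1)}$. Hence $\rho(L)\le\exp(-q^{\varepsilon-o(1)})\le1/4$. Now (2) gives the lower bound, because $8(T+1)\le q^3$.

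**Parameters for the upper bound.** Take a schedule attaining $\Phi_{N-1}(L_+,q\ln^7q)$. Set $j_i=0$ whenever $\Lambda_{i-1}\ge L_+$, and delete all zero entries. This preserves feasibility and does not raise the cost. Deleted levels can be restored at the end without changing the size. Let $d$ now denote the number of remaining entries. We have $j_i\ge1$, $\Lambda_{i-1}<L_+$, and $d=O(\ln q)$.

Put $\lambda=\lceil\ln^2q\rceil$ and $D_0=1$, and define

$$
\begin{aligned}
w_i&=\lceil D_{i-1}/\lambda\rceil, & g_i&=D_{i-1}-2w_i+2,\\
D_i&=D_{i-1}+j_ig_i, & q_i&=\min\{q,\lceil\lambda q/w_i\rceil\}.
\end{aligned}
$$

Since $(1-2/\lambda)D_{i-1}\le g_i\le D_{i-1}$, we have $(1-2/\lambda)^i\Lambda_i\le D_i\le\Lambda_i$. As $d/\lambda\to0$, for large $q$ this gives $D_i\ge\Lambda_i/2$ and $D_d\ge(1+\varepsilon/2)\,q\ln q$.

A *window* of height $i$ is an interval $\{kw_i+1,\dots,(k+1)w_i\}\subseteq[T]$, and $k$ is its index. Its *mark* is its last time $t$ with $x_t\le q_i$. The root's checkpoints are $T+1$ and all times with $x_t=1$.

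Call $x$ *good* if every window has a mark and every gap between successive root checkpoints, starting from time $0$, is at most $D_d$. The probability that $x$ is not good is at most

$$dTe^{-\lambda}+(1+T/q)(1-1/q)^{D_d}=o(1).$$

The second term counts long gaps by their starting points. We describe the hierarchy on good inputs and define it arbitrarily elsewhere.

**Checkpoints.** An option of height $i$ is selected at a time $a$ to run on an interval $[a,b)$, where $b\le T+1$ and $b-a\le D_i$. Its checkpoints are found as follows. Start with $c=a$. While $b-c>D_{i-1}$, take the last window of height $i$ contained in $(c,c+D_{i-1}]$, make its mark a checkpoint, and move $c$ to that mark.

Such a window exists and begins no earlier than $c+g_i\ge c+1$. So there are at most $j_i$ checkpoints. Their windows are distinct and lie strictly between $a$ and $b$. The checkpoints divide $[a,b)$ into intervals of length at most $D_{i-1}$, on which the option's children will run. For a leaf, every time strictly between $a$ and $b$ is a checkpoint.

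**Labels.** For each checkpoint, the option's label records the symbol there and the window's index modulo $M_i=2\lceil D_i/w_i\rceil+1$. At any time $t\in[a,b]$, each recorded index is within $\lceil D_i/w_i\rceil$ of $\lfloor(t-1)/w_i\rfloor$. The label and $t$ therefore determine the recorded windows.

**Execution.** The hierarchy follows three rules.

- An option continues exactly when the current time lies in one of its recorded windows.
- A vertex selecting at time $t$ finds the first time $b>t$ that is a checkpoint of one of its ancestors, itself included. It selects the child whose label is computed for $[t,b)$.
- A leaf plays the symbol recorded for the window containing $t$ by the lowest option on the stack that has such a window. If there is none, it plays $1$.

The selection rule uses only the vertex's tuple of labels and $s_t$. Indeed, the mark of a recorded window of height $i$ is later than $t$ exactly when the window contains a time $t'>t$ with $x_{t'}\le q_i$. In that case the mark is the last such $t'$.

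We check by induction on time that the stack has nested intervals, each ending at the next checkpoint of a proper ancestor. A time $t\in[T]$ is either a checkpoint of the current leaf or the end of its interval. It is therefore a checkpoint of exactly one vertex $v$ on the stack, and the end of every interval below $v$.

The options below $v$ have all their windows before $t$, so they terminate, while $v$ continues. The newly selected options restore the invariant and have all their windows after $t$. The leaf therefore plays the symbol recorded by $v$, or plays $1$ if $v$ is the root. In both cases it plays $x_t$.

**Size.** We have $M_i\le2(j_i+1)\lambda+3\le5\lambda j_i$. Since $\Lambda_{i-1}<L_+$, we also have

$$q_i\le 2\lambda^2q/\Lambda_{i-1}+1\le3\lambda^2q/\Lambda_{i-1}.$$

A label is a set of at most $j_i$ pairs, drawn from at most $5\lambda j_iq_i$ possibilities. Using $\sum_{k\le j}\binom nk\le(en/j)^j$, the number of labels at height $i$ is at most

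$$(5e\lambda q_i)^{j_i}\le\big(q\ln^7q/\Lambda_{i-1}\big)^{j_i}$$

for large $q$. Multiplying over $i$ proves the upper bound. ∎

### A.5 Proof of Corollary 4

Let $d=N-1$, and let $(L,Q)$ be either pair of arguments in Theorem 3. In both cases $Q=q^{1+o(1)}$.

**Part 1.** Fix $d$. The schedule $j_i=\lceil(d!L)^{1/d}/(d-i+1)\rceil$ has $\Lambda_d\ge L$ and $\Lambda_{i-1}=q^{(i-1)/d+o(1)}$. The weight $\ln^+(Q/\Lambda_{i-1})$ is thus $(\frac{d-i+1}d+o(1))\ln q$, and the cost is $(1+o(1))(d!L)^{1/d}\ln q$.

An optimal schedule therefore has cost at most $q^{1/d+o(1)}$. We claim that it satisfies $\Lambda_{i-1}\le q^{(i-1)/d+o(1)}$ for all $i\le d$. This holds for $i=1$. If it holds for $i$, the weight of $j_i$ is at least $(\frac{d-i+1}d-o(1))\ln q\ge1$. Then $j_i\le q^{1/d+o(1)}$, which gives the claim for $i+1$.

The optimal cost is consequently at least

$$(1-o(1))\,\frac{\ln q}d\sum_i(d-i+1)j_i.$$

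The AM–GM inequality gives $\sum_i(d-i+1)(j_i+1)\ge d\,(d!L)^{1/d}$. Hence $\Phi_d(L,Q)=(1+o(1))(d!L)^{1/d}\ln q$. Let $\varepsilon\to0$.

**Part 2.** Fix $\varepsilon=1/2$. For the lower bound we have $L\ge Q$. Every integer $j\ge0$ satisfies $j\ge\log_2(j+1)$, and $\ln^+(Q2^{-y})$ is nonincreasing in $y$. So every feasible schedule costs at least

$$\int_0^{\log_2L}\ln^+(Q2^{-y})\,dy=\frac{\ln^2Q}{2\ln2}.$$

For the upper bound, the schedule of all ones is feasible when $d\ge\log_2(q\ln^2q)$. It costs at most $\ln Q+\ln^2Q/(2\ln2)$.

**Part 3.** In the lower bound, the indices with $\Lambda_{i-1}<\sqrt Q$ have weight at least $\frac12\ln Q$, and their factors $j_i+1$ multiply to at least $\sqrt Q$. By AM–GM their entries sum to at least $d(Q^{1/(2d)}-1)$. This is $\omega(\ln q)$ when $d=o(\ln q)$. ∎

### A.6 Proof of the Recurrent Encoder Reduction

Write the action of $H$ at time $t$ as $(y_t,y'_t)$. Let $E_x$ be the event that $y'_t=x_{t+1}$ for all $0\le t<T$, and let $r(x)=\Pr[E_x]$. Then $\sum_xr(x)=1$ and $p(x)\le r(x)$.

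View the execution of $H$ as a Markov chain on triples $(t,v,\text{phase})$, where the phase says whether $v$ is deciding to terminate or selecting. Each move makes one decision. When a leaf selects, it emits an action and time advances.

For a triple $\sigma$ at time $t$, let $f_x(\sigma)$ be the probability, starting from $\sigma$, that $y'_\tau=x_{\tau+1}$ for all $t\le\tau<T$. When $r(x)>0$, conditioning on $E_x$ gives another Markov chain. The probability of a move $\sigma\to\sigma'$ is multiplied by $f_x(\sigma')/f_x(\sigma)$. If the move emits an action at time $t<T$, it is also multiplied by $\mathbf 1[y'_t=x_{t+1}]$.

For a move at time $t$, these factors depend on $x$ only through $x_{t+1},\dots,x_T$, which the corridor reveals in $s_t$. The conditioned probabilities therefore define corridor policies and termination functions on the same tree. Define them arbitrarily where $f_x(\sigma)=0$, and let each leaf play $y_t$. Call the result $H'$.

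On an input $x$ with $r(x)>0$, the hierarchy $H'$ succeeds with probability at least $p(x)/r(x)$. The Cauchy–Schwarz inequality now gives

$$J(H')\ge\sum_{x:\,r(x)>0}\frac{q^{-T}p(x)}{r(x)}\ge\frac{\big(\sum_x\sqrt{q^{-T}p(x)}\big)^2}{\sum_xr(x)}=\kappa(H).$$

For the converse, use the hierarchy of Appendix A.3, but let each parent draw the symbols of its child's label independently and uniformly. Each $x_t$ with $t\in[T]$ is drawn exactly once. The option that holds it is active at both times $t-1$ and $t$. So at time $t$ the leaf can play $(x_t,x_{t+1})$, and the resulting route is uniform. ∎
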